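# Projection–Distortion Trade-offs for Sorting-Based Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting one-dimensional projections is a standard way to turn a cloud of $n$ points in $\mathbb R^d$ into a permutation-invariant feature vector. Known bounds treat the number $D$ of projections and the distortion separately. They leave open whether $d\,\mathrm{polylog}\,n$ projections can attain the distortion lower bound $\sqrt n$. We show that they cannot. Up to logarithmic factors, every choice of $D$ projections has distortion at least $n/D^{(d+1)/(2d-2)}$ in fixed dimension, and at least $n\sqrt{d/D}$ when $d\ge4\log n$. We also prove two sharp results for regular supports, again up to logarithmic factors. For well-separated clouds in high dimension, $nd$ projections are necessary and sufficient for the optimal distortion $\sqrt n$. For measures on spread supports of $n$ points, the best distortion of the sliced $1$-Wasserstein distance with $D\gtrsim\sqrt n\log n$ slices is $n/\min\{D^{1/(d-1)},n^{1/d}\}$.

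## I. Introduction

Permutation-invariant representations are basic tools in learning on point clouds, graphs and distributions [1]. A popular one projects the points on finitely many directions and sorts each projection [2]. It is the finite form of the sliced Wasserstein distance [3], and it underlies multiset embeddings [4] and kernels for persistence diagrams [5].

Its theory has developed from three perspectives.

From the perspective of injectivity, $n(d-1)+1$ generic directions determine every cloud, and order $(d-1)\log n$ directions are necessary [6]. In the plane, $O(\log n\log\log n)$ generic directions suffice [7]; see also [8].

From the perspective of stability, Dym et al. [6] obtained distortion $\widetilde O(n^2)$ with $\widetilde O(n^2d)$ directions. They also proved the lower bound $\Omega(\sqrt n)$ for every set of directions.

From the perspective of optimal transport, sharp comparisons between Wasserstein and sliced distances are known when all directions are used [9]–[11].

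### A. Tension between few projections and low distortion

A useful embedding should be both small and stable [6]. The results above do not tell whether these goals are compatible, since the lower bound $\sqrt n$ does not depend on $D$. They allow a polylogarithmic number of directions per dimension to be as stable as the whole sphere. The question also matters computationally, because compressing the output afterwards does not reduce the number of sorts.

### B. Motivations and road-map

Our analysis rests on three observations.

- **Exact invisibility versus approximate invisibility.** Two clouds with identical projections need a rigid combinatorial structure. A smooth density can instead hide from $D$ directions by oscillating at frequency about $D^{1/(d-1)}$, as is classical in tomography [12].
- **Sampling versus rounding.** Sampling $n$ points from a density perturbs halfspace counts by about $\sqrt n$. If only $D$ normals matter, discrepancy theory reduces this to about $\sqrt D$ [13].
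- **Errors in counts versus errors in positions.** In the presence of a dense common background, an error of $B$ in the counts moves each sorted value by only about $B/n$.

We accordingly proceed in three steps.

**Step 1. Hiding a displacement.** We construct distant clouds with nearly equal halfspace counts.

**Step 2. Adding a background.** We turn these into distant clouds with nearly equal sorted projections.

**Step 3. Selecting directions.** For the upper bounds, we use a spherical design for low frequencies and random directions for individual atoms.

### C. Main contributions

- **Lower bounds for all directions.** Theorems 1 and 2 answer the compatibility question negatively. With $D=n^{o(1)}$, the distortion is at least $n^{1-o(1)}$ in every dimension $d\ge2$. Up to logarithms, distortion $\sqrt n$ requires $n^{(d-1)/(d+1)}$ directions in fixed dimension and $nd$ directions in high dimension.
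- **Sharp results for regular supports.** Theorem 3 matches the threshold $nd$ for well-separated clouds. Theorem 4 determines the trade-off for the $1$-Wasserstein distance on spread supports.

The upper bounds are proved only for these classes of supports. We do not claim that the exponent in Theorem 1 is optimal.

Section II constructs the components of the hard instances, and Section III selects good directions. Section IV states the theorems, and Section V contains all proofs.

## II. Construction of Hard Instances

### A. Distortion of sorted projections

A *cloud* is a multiset of points in $\mathbb R^d$. For clouds of equal size and $1\le p\le\infty$, set
$$W_p(X,Y)=\min_\pi\big\|(|x_i-y_{\pi(i)}|)_i\big\|_p .$$

Let $A$ have nonzero columns $a_1,\dots,a_D\in\mathbb R^d$, and put $\theta_j=a_j/|a_j|$. Write $X^a$ for the sorted vector of the numbers $a\cdot x_i$, and define
$$\beta_A(X)=(X^{a_1},\dots,X^{a_D}).$$

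**Definition 1.** Let $\Lambda_p(A)$ be the Lipschitz constant of $\beta_A$ on $n$-point clouds, from $W_p$ to the entrywise $\ell_p$ norm. Define
$$r_p(X,Y)=\frac{\Lambda_p(A)\,W_p(X,Y)}{\|\beta_A(X)-\beta_A(Y)\|_p},\qquad \mathrm{Dist}_p(A)=\sup_{X\ne Y}r_p(X,Y).$$

The case $p=2$ is the distortion studied in [2], [6].

For a compactly supported signed measure $\sigma$ of total mass zero, let $\|\sigma\|$ be the supremum of $\int\varphi\,d\sigma$ over $1$-Lipschitz functions $\varphi$. Let $|\sigma|$ be its total variation and $\sigma_\theta$ its image under $x\mapsto\theta\cdot x$. Kantorovich duality gives
$$W_1(X,Y)=\Big\|\sum_i\delta_{x_i}-\sum_i\delta_{y_i}\Big\|.$$
In particular, adding common points to $X$ and $Y$ does not change $W_1$.

Throughout, $d\ge2$, $L=\log(nD)$ and $n'=\lfloor n/2\rfloor$. The constants $c,C>0$ are absolute in Proposition 1 and Theorems 2 and 3. Elsewhere they may depend on $d$ and on the parameter $\kappa$ of Definition 2. We assume that $n$ exceeds a constant of the same kind.

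### B. Construction of the components

The *background component* converts errors in counts into errors in positions. Put $N_X(\theta,t)=\#\{i:\theta\cdot x_i\le t\}$.

**Proposition 1.** Let $X_0\ne Y_0$ be $n'$-point clouds whose projections on every $\theta_j$ lie in $[-R,R]$. Suppose that $B\ge L$ and
$$|N_{X_0}(\theta_j,t)-N_{Y_0}(\theta_j,t)|\le B\quad\text{for all }j,t.$$
Let $Z$ consist of $n-n'$ independent $N(0,R^2I_d)$ points. With probability at least $3/4$, for every $p$,
$$r_p(X_0\cup Z,\,Y_0\cup Z)\ge \frac{c\,W_1(X_0,Y_0)}{RB\sqrt d}.$$

The *oscillating component* is nearly invisible in the given directions. Let
$$\chi(x)=\prod_{i=1}^d\exp\Big(-\frac1{1-4dx_i^2}\Big)$$
if $\max_i|x_i|<1/(2\sqrt d)$, and let $\chi(x)=0$ otherwise. This standard bump is supported in the ball of radius $1/2$ and satisfies $|\widehat\chi(\omega)|\le Ce^{-c\sqrt{|\omega|}}$.

For a unit vector $\theta$, let $\omega_\perp$ be the component of $\omega$ orthogonal to $\theta$. Fourier inversion in the variable $s$ gives a constant $c_0>0$ such that, for $k=0,1,2$,
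$$\Big|\partial_s^k\int_{\theta^\perp}\chi(s\theta+y)e^{i\omega\cdot y}\,dy\Big|\le C\,E_\theta(\omega),\qquad E_\theta(\omega):=e^{-c_0\sqrt{|\omega_\perp|}}.\tag{1}$$

**Proposition 2.** There is a vector $\xi$ with $|\xi|=CD^{1/(d-1)}\log^2n$ such that $E_{\theta_j}(\xi)\le n^{-2}$ for all $j$. Consequently, $f(x)=\chi(x)\cos(\xi\cdot x)$ has integral $O(n^{-2})$ over $\mathbb R^d$ and over every halfspace with normal $\theta_j$.

The *rounding component* replaces a density by a cloud. It is a variant of the discrepancy bound for $D$ permutations in [13].

**Proposition 3.** Let $\nu$ be a probability measure on $\mathbb R^d$, and let $u_0,\dots,u_D$ be real measurable functions. There is an $n'$-point cloud $X$ such that, for all $j$ and $t$,
$$\big|\#\{i:u_j(x_i)\le t\}-n'\nu(u_j\le t)\big|\le C\sqrt D\,L^{3/2}.$$

## III. Selecting the Directions

### A. Low frequencies via spherical designs

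A *spherical $t$-design* is a finite family of unit vectors whose average integrates all polynomials of degree at most $t$ exactly over the sphere. Such designs exist in every size at least $Ct^{d-1}$ [19].

The next inequality uses cubature on the sphere to decompose a test function into ridge functions, as in [16]. For its counterpart with all directions, see [9].

**Proposition 4.** Let $\theta_1,\dots,\theta_{D_1}$ be a $t$-design and let $1\le m\le t/20$. Every signed measure $\sigma$ of mass zero on the unit ball satisfies
$$\|\sigma\|\le \frac{C|\sigma|}{m}+\frac{Cm^{d-1}}{D_1}\sum_j\|\sigma_{\theta_j}\|.$$

### B. Individual atoms via random directions

It remains to control $|\sigma|$.

**Definition 2.** Fix $\kappa\ge1$. A set $P$ of at most $n$ points in the unit ball is *spread* if
$$\sum_{y\in P\setminus\{x\}}|x-y|^{-1}\le\kappa n\quad\text{for all }x\in P.$$

Pixel grids, and more generally all $n^{-1/d}$-separated sets of at most $n$ points in the unit ball, are spread with $\kappa$ depending only on $d$.

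**Proposition 5.** Draw $D_2\ge C\sqrt n\log n$ independent uniform directions. With probability at least $1/2$,
$$|\sigma|\le\frac{Cn}{D_2}\sum_j\|\sigma_{\theta_j}\|$$
holds simultaneously for all spread sets $P$ and all $\sigma$ of mass zero on $P$. For one spread set fixed in advance, $D_2\ge C\log n$ suffices.

The two propositions lead to the following scheme.

> **Algorithm 1: Selection of $D$ directions**
>
> *Step 1.* Take a spherical $t$-design with $D_1=\lceil D/2\rceil$ points, where $t=\lfloor cD^{1/(d-1)}\rfloor$.
>
> *Step 2.* Draw $D_2=\lfloor D/2\rfloor$ independent uniform directions.
>
> *Output.* The combined list $\Theta$.

## IV. Theoretical Behaviors

### A. Lower bounds for arbitrary directions

**Theorem 1.** Fix $d\ge2$. For every $A\in\mathbb R^{d\times D}$ and $1\le p\le\infty$,
$$\mathrm{Dist}_p(A)\ge\frac{c\,n}{D^{\frac12+\frac1{d-1}}\,L^{7/2}}.$$

This improves the bound $\Omega(\sqrt n)$ of [6] by a power of $n$ whenever $D\le n^{(d-1)/(d+1)-\varepsilon}$. Restricting the clouds to a subspace cannot increase the distortion, so the bound for dimension $d$ also holds in all higher dimensions.

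In high dimension there is a stronger bound. The *aspect ratio* of a pair $X,Y$ is the diameter of their joint support divided by the smallest distance between two distinct points of that support.

**Theorem 2.** Let $d\ge4\log n$. For every $A\in\mathbb R^{d\times D}$ there is a pair $X,Y$ of aspect ratio at most $C\sqrt L$ such that, for all $1\le p\le\infty$,
$$\mathrm{Dist}_p(A)\ge r_p(X,Y)\ge \frac{c}{L^{3/2}}\max\Big\{n\sqrt{d/D},\ \sqrt n\Big\}.$$

### B. Matching bounds for regular supports

**Theorem 3.** Let $\kappa\ge1$ and $D\ge Cnd\log(\kappa nd)\log^2n$. Let $A$ have independent standard Gaussian entries. With probability at least $1/2$, every pair of aspect ratio at most $\kappa$ satisfies
$$r_2(X,Y)\le C\kappa\sqrt{n\log n}.$$

Theorems 2 and 3 identify the threshold for pairs of polylogarithmic aspect ratio when $d\ge4\log n$. Up to logarithms, the optimal distortion is $\sqrt n$, and it can be attained if and only if $D\gtrsim nd$.

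We next allow arbitrary weights on the points. For a list $\Theta$ of $D$ directions, set
$$K(P,\Theta)=\sup_{\mu\neq\nu}\frac{\|\mu-\nu\|}{D^{-1}\sum_j\|(\mu-\nu)_{\theta_j}\|},$$
where $\mu,\nu$ range over probability measures on $P$. This is the largest factor by which slicing along $\Theta$ underestimates the $1$-Wasserstein distance.

**Theorem 4.** Fix $d\ge2$ and $\kappa\ge1$, and put $m_D=\min\{D^{1/(d-1)},n^{1/d}\}$.

1. For every $\Theta$, some spread set $P$ satisfies
$$K(P,\Theta)\ge \frac{c\,n}{m_D\log^3n}.$$
If $\Theta$ is random, a single deterministic $P$ satisfies this with probability at least $3/4$.
2. Let $\Theta$ be produced by Algorithm 1 with $D\ge C\sqrt n\log n$. With probability at least $1/2$, all spread sets $P$ satisfy
$$K(P,\Theta)\le \frac{Cn}{m_D}.$$
For a spread set fixed in advance, $D\ge C\log n$ suffices.

Thus each halving of the distortion costs a factor $2^{d-1}$ in the number of slices, until the distortion saturates at $n^{1-1/d}$. Up to logarithms, $n^{1-1/d}$ slices are necessary and sufficient to reach that level.

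## V. Proofs

### A. The components

**Proof of Proposition 1.** Put $X=X_0\cup Z$, $Y=Y_0\cup Z$ and $\eta=C_1RB/n$, with $C_1$ large. We claim that, with probability at least $3/4$,
$$\|X^{\theta_j}-Y^{\theta_j}\|_\infty\le2\eta\quad\text{for all }j.\tag{2}$$

If $\eta>R$, match $Z$ to itself and $X_0$ to $Y_0$ arbitrarily. Since sorting gives an optimal matching on the line, (2) follows.

Let $\eta\le R$. Consider consecutive intervals of length $\eta/2$ that start at $-R$ and lie in $[-R,2R]$. There are at most $n$ of them. For large $C_1$, each receives at least $20B$ points of $\theta_j\cdot Z$ in expectation. Since $B\ge L$, Chernoff's inequality and a union bound show that, with probability at least $3/4$, each receives at least $B$ points for every $j$.

On this event, $N_X(\theta_j,t)\le N_Y(\theta_j,t+\eta)$ for $|t|\le R$. The same holds for $|t|>R$, where the counts of $X_0$ and $Y_0$ agree. Exchanging $X$ and $Y$ proves (2).

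Now let $\alpha=\|(|a_j|)_j\|_p$. Compare $n$ copies of $0$ with $n$ copies of a uniformly random unit vector $v$. This gives
$$\Lambda_p(A)\ge\mathbb E\|A^\top v\|_p\ge\big\|(\mathbb E|a_j\cdot v|)_j\big\|_p\ge c\alpha/\sqrt d.$$
By (2), $\|\beta_A(X)-\beta_A(Y)\|_p\le2\eta n^{1/p}\alpha$. By Hölder's inequality, $W_p(X,Y)\ge n^{1/p-1}W_1(X_0,Y_0)$. These three estimates give the result. ∎

**Proof of Proposition 2.** Put $\rho=(2\log n/c_0)^2$. On the sphere of radius $m$, the fraction of points within distance $\rho$ of a given line through the origin is at most $C(\rho/m)^{d-1}$. This is below $1/D$ when $m$ is a large multiple of $\rho D^{1/(d-1)}$. Hence some $\xi$ of length $m$ has distance at least $\rho$ from all lines $\mathbb R\theta_j$. The statement about $f$ follows by integrating (1) over $s$. ∎

The rounding step uses the Gram–Schmidt walk.

**Lemma 1** ([20]). Let $v_1,\dots,v_N$ have Euclidean norm at most $V$, and let $z\in[0,1]^N$. There is a random $\zeta\in\{0,1\}^N$ such that, for every vector $b$, the variable $\langle b,\sum_i(\zeta_i-z_i)v_i\rangle$ is subgaussian with parameter $CV|b|$.

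**Proof of Proposition 3.** By the Dvoretzky–Kiefer–Wolfowitz inequality, there are $N=n^2$ points whose empirical measure differs from $\nu$ by at most $C\sqrt L/n$ on all sets $\{u_j\le t\}$.

For each $j$, order these points by $u_j$ and form the dyadic blocks of that order. Let $v_i$ be the incidence vector of point $i$ with all blocks of all orders. Then $|v_i|^2\le CDL$.

Apply Lemma 1 with $z_i=n'/N$. Each set $\{u_j\le t\}$ is a prefix of an order, so it is a disjoint union of $O(L)$ blocks. Its rounding error is therefore subgaussian with parameter $C\sqrt D\,L$.

A union bound over the $(D+1)N$ prefixes gives an outcome in which all errors are $O(\sqrt D\,L^{3/2})$. This includes the error in the total count. Adding or deleting that many points gives exactly $n'$ points and at most doubles the bound. ∎

### B. The lower bounds

**Proof of Theorem 1.** Take $\xi$ and $f$ from Proposition 2, and put $m=|\xi|$. Since $m$ is large,
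$$\int|f|\ge\int\chi(x)\cos^2(\xi\cdot x)\,dx\ge\frac13\int\chi.$$
Thus the positive and negative parts $f_\pm$ have integrals of order one, and these integrals differ by $O(n^{-2})$. Let $\nu_\pm$ be the probability measures with densities proportional to $f_\pm$. They differ by $O(n^{-2})$ on every halfspace with normal $\theta_j$.

Put $u_0(x)=\cos(\xi\cdot x)$ and $u_j(x)=\theta_j\cdot x$. Since $\int f_\pm\le\int\chi$,
$$\int u_0\,d\nu_+-\int u_0\,d\nu_-\ge\frac{\int\chi u_0^2}{\int\chi}\ge\frac13 .$$

Apply Proposition 3 to $\nu_+$ and $\nu_-$. Its construction gives clouds $X_0,Y_0$ in the unit ball, with errors at most $B_0=C\sqrt D\,L^{3/2}$. Integrating the error for $u_0$ over $t\in[-1,1]$ yields
$$\sum_{x\in X_0}u_0(x)-\sum_{y\in Y_0}u_0(y)\ge n'/3-4B_0 .$$

If $B_0>n'/24$, the theorem follows from $\mathrm{Dist}_p(A)\ge1$. Otherwise $W_1(X_0,Y_0)\ge n'/(6m)$, because $u_0$ is $m$-Lipschitz. The halfspace counts of the two clouds differ by at most $3B_0$ in every direction $\theta_j$. Proposition 1 with $R=1$ gives
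$$\mathrm{Dist}_p(A)\ge\frac{cn}{mB_0}\ge\frac{cn}{D^{\frac12+\frac1{d-1}}L^{7/2}}.\qquad∎$$

In high dimension we replace oscillation and rounding by a pigeonhole argument, in the spirit of Beck's partial coloring method [14].

**Proof of Theorem 2.** If $D<d$, take $n$ copies of $0$ and $n$ copies of a nonzero vector orthogonal to all $a_j$. Their ratio is infinite. We therefore assume $D\ge d$.

*A separated pool.* Put $R=\sqrt{2\log(8D)}$. The set
$$\{x:\ |x|\le2\sqrt d,\ \ |\theta_j\cdot x|\le R\text{ for all }j\}$$
has standard Gaussian measure at least $1/2$. A volume estimate shows that every ball of radius $\sqrt d/8$ has Gaussian measure at most $(\sqrt e/8)^d\le4^{-d}$. Hence a maximal $(\sqrt d/8)$-separated subset $\mathcal Q$ of this set has $N\ge4^d/2$ points.

Draw $x_1,\dots,x_{n'}$ independently and uniformly from $\mathcal Q$. Since $d\ge4\log n$, we have $n'/N\le e^{-d}$. The probability that at least half of the draws lie in a prescribed set of at most $n'$ points is therefore at most
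$$2^{n'}(n'/N)^{n'/2}\le e^{-nd/12}.\tag{3}$$

*A short description of the projections.* For each $j$, rank $\mathcal Q$ by $\theta_j\cdot x$, breaking ties arbitrarily. Draw independent variables $V_i$, uniform on $(0,1)$, and put
$$U_{ij}=\frac{\mathrm{rank}_j(x_i)-V_i}{N},\qquad G_j(u)=\#\{i:U_{ij}\le u\}.$$
For fixed $j$, the $U_{ij}$ are independent and uniform on $(0,1)$. Every halfspace count with normal $\theta_j$ equals $G_j(u)$ for some $u$ that depends only on the halfspace and on $\mathcal Q$.

Let
$$M=1+\Big\lfloor\frac{nd}{50DL}\Big\rfloor,\qquad B=C\big(\sqrt{Ln/M}+L\big).$$
Call an outcome *regular* if
$$|G_j(u)-G_j(k/M)-n'(u-k/M)|\le B/2$$
for all $j$, all $0\le k<M$, and all $u\in[k/M,(k+1)/M]$.

By monotonicity, it suffices up to an additive error of $1$ to check $O(n)$ values of $u$ for each $j$. Each increment is binomial with variance at most $n/M$. Bernstein's inequality shows that an outcome is regular with probability at least $1/2$.

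The array $(G_j(k/M))_{j\le D,\,1\le k<M}$ takes at most
$$(n+1)^{(M-1)D}\le e^{nd/25}$$
values. Hence some set of regular outcomes with a common array has probability at least $\frac12e^{-nd/25}$, which exceeds $e^{-nd/12}$.

*Two distant clouds.* Fix an outcome in this set, with cloud $X_0$. By (3), the set contains another outcome whose cloud $Y_0$ has at least $n'/2$ entries outside $X_0$. Therefore
$$W_1(X_0,Y_0)\ge n'\sqrt d/16 .$$
The two outcomes are regular and have the same array, so their halfspace counts differ by at most $B$. Moreover,
$$B\le CL\min\{\sqrt{D/d},\sqrt n\}.$$
Proposition 1 gives the ratio $cn/(RB)$, which is the asserted bound.

*The aspect ratio.* All points of $Z$ have norm at most $3R\sqrt d$, except with probability $ne^{-2d}$. They have distance at least $\sqrt d/8$ from each other and from $X_0\cup Y_0$, except with probability $2n^24^{-d}$. For large $n$, these two events and the event of Proposition 1 occur together with positive probability. The aspect ratio is then at most $48R$. ∎

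### C. The threshold in high dimension

We use the following concentration inequality for sparse combinations.

**Lemma 2** ([21, Theorem 1.1]). Let $\zeta_1,\dots,\zeta_D$ be independent copies of a random vector $\zeta\in\mathbb C^N$ with $\|\zeta\|_\infty\le1$. Let $T\subset\{b:\|b\|_1\le\sqrt s\}$, and let $\delta>0$ be below an absolute constant. If
$$D\ge C\delta^{-2}s\log(eN)\log^2(s/\delta),$$
then, with probability at least $1-2e^{-\delta^2D/s}$,
$$\sup_{b\in T}\Big|\frac1D\sum_j|\langle b,\zeta_j\rangle|^2-\mathbb E|\langle b,\zeta\rangle|^2\Big|\le C\delta\Big(1+\sup_{b\in T}\mathbb E|\langle b,\zeta\rangle|^2\Big).$$

**Proof of Theorem 3.** After scaling and translating, the joint support of $X,Y$ is $1$-separated, has diameter at most $\kappa$, and lies in the ball of radius $\kappa$. Write
$$\sum_i\delta_{x_i}-\sum_i\delta_{y_i}=\sum_z b_z\delta_z .$$
The vector $b$ is integral and has at most $2n$ nonzero entries. Thus
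$$W_2(X,Y)^2\le\kappa^2\|b\|_1\le\kappa^2\|b\|_2^2,\qquad\|b\|_1\le\sqrt{2n}\,\|b\|_2.\tag{4}$$

Put $r=\sqrt{8\log(4n)}$ and $\tau=1/(20r\sqrt{nd})$. Fix a $\tau$-net of the ball of radius $\kappa$ with at most $(3\kappa/\tau)^d$ points. Round each $z$ to a net point $\tilde z$. The rounded points are $1/2$-separated.

For a standard Gaussian vector $a$, the Gram matrix of the functions $e^{ira\cdot\tilde z}$ has unit diagonal. Its off-diagonal entries are at most $e^{-r^2/8}=1/(4n)$, so its eigenvalues lie in $[1/2,3/2]$.

Apply Lemma 2 with $s=2n$ and a small absolute $\delta$. Take for $T$ all unit vectors supported on at most $2n$ net points that are $1/2$-separated. With probability at least $3/4$, all pairs then satisfy
$$\frac1D\sum_j\Big|\sum_zb_ze^{ira_j\cdot\tilde z}\Big|^2\ge\frac14\|b\|_2^2 .$$

With probability at least $3/4$, we also have $\|A\|_{\rm op}\le3\sqrt D$, and hence $D^{-1}\sum_j|a_j|^2\le9d$. Undoing the rounding then changes the root mean square by at most
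$$3r\tau\sqrt d\,\|b\|_1\le\|b\|_2/4.$$

Matching the sorted projections gives
$$\Big|\sum_zb_ze^{ira_j\cdot z}\Big|\le r\sqrt n\,\|X^{a_j}-Y^{a_j}\|_2 .$$
Consequently,
$$\|b\|_2\le4r\sqrt{n/D}\,\|\beta_A(X)-\beta_A(Y)\|_2.$$
Since sorting is an optimal matching, $\Lambda_2(A)\le\|A\|_{\rm op}\le3\sqrt D$. Together with (4), this proves the theorem. ∎

### D. The trade-off for the 1-Wasserstein distance

**Proof of Proposition 4.** Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Multiplying by a cutoff that equals one on the unit ball, we may assume that $\varphi$ is $C$-Lipschitz and supported in the ball of radius $2$.

Fix a real radial Schwartz function $\psi$ of integral one whose Fourier transform is supported in the unit ball. With $\psi_m=m^d\psi(m\,\cdot)$,
$$\|\varphi-\varphi*\psi_m\|_\infty\le C/m.$$

Fourier inversion in polar coordinates gives $\psi_m(v)=\mathbb E_\theta\,k_m(\theta\cdot v)$, where $\theta$ is uniform on the sphere and
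$$k_m(s)=m^dk(ms),\qquad k(s)=c_d\int_{-1}^1|r|^{d-1}\widehat\psi(re_1)e^{irs}\,dr.$$
Two integrations by parts give $|k(s)|\le C(1+|s|)^{-2}$. Hence $\|k_m\|_{L^1}\le Cm^{d-1}$.

Define
$$h_j(s)=\int\varphi(y)\,k_m(s-\theta_j\cdot y)\,dy.$$
Moving the derivative onto $\varphi$ shows that $\|h_j'\|_\infty\le Cm^{d-1}$.

For $|v|\le3$ and $|r|\le m$, the degree-$t$ Taylor polynomial of $\theta\mapsto e^{ir\theta\cdot v}$ has error at most
$$\frac{(3m)^{t+1}}{(t+1)!}\le2^{-t}$$
on the sphere. The design integrates this polynomial exactly. Thus, for $|x|\le1$,
$$\Big|\varphi(x)-\frac1{D_1}\sum_jh_j(\theta_j\cdot x)\Big|\le \frac Cm+Cm^d2^{-t}\le\frac Cm .$$
Integrating against $\sigma$ proves the proposition. ∎

The next proof derives an $\ell_1$ bound from expansion, as in [17]. To prove expansion we subsample the points; a related device is used for randomly punctured codes in [18].

**Proof of Proposition 5.** Put $\varepsilon=c_1/(\kappa n)$, with $c_1$ small. Call distinct points $x,y$ *close for $\theta$* if $|\theta\cdot(x-y)|\le2\varepsilon$. For uniform $\theta$, this has probability at most $C\varepsilon/|x-y|$.

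Let $q(S,\theta)$ count the points of $S$ that are close to another point of $S$. We first show that
$$\frac1{D_2}\sum_jq(S,\theta_j)\le\frac{|S|}4\quad\text{for all }S\subset P.\tag{5}$$

*A fixed support.* For small $c_1$, each point is close to another point of $P$ with probability at most $1/8$. Hoeffding's inequality and a union bound over the points give (5) when $D_2\ge C\log n$.

*All supports.* For a finite set $T$, let $F_T$ be the set of directions for which $T$ contains a close pair. Put $k=\lceil500\sqrt n\rceil$.

Suppose that $|T|\le k$. Membership of $D_2$ given directions in $F_T$ is determined by $O(k^2D_2)$ affine inequalities in at most $dk$ variables. There are thus at most $(Ck^2D_2)^{dk+1}$ membership patterns.

By the Vapnik–Chervonenkis inequality, if $D_2\ge C\sqrt n\log n$, then with probability at least $1/2$ the empirical and uniform measures of all these sets differ by at most $1/100$. Assume this event.

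Suppose that (5) fails for a subset $S$ of some spread set, and put $s=|S|$. Then $q(S,\theta_j)\ge s/8$ for at least one eighth of the directions. For each such direction, pairing consecutive projections gives at least $s/24$ disjoint close pairs.

Form $T$ by keeping each point of $S$ independently with probability $\min\{1,5/\sqrt s\}$. Each of these directions belongs to $F_T$ with probability at least $1/2$. The expected empirical measure of $F_T$ is therefore at least $1/16$.

On the other hand, its expected uniform measure is at most
$$\frac{25}s\sum_{\substack{x,y\in S\\x\ne y}}\frac{C\varepsilon}{|x-y|}\le25Cc_1.$$
Also $\mathbb P(|T|>k)\le1/100$. Hence
$$\frac1{16}\le25Cc_1+\frac2{100},$$
which is false for small $c_1$. This proves (5).

*From (5) to total variation.* Write $\sigma=\sum_xb_x\delta_x$, and order $P$ by decreasing $|b_x|$. Call $x$ *blocked for $\theta$* if it is close to an earlier point. Applying (5) to every prefix of this order and summing by parts gives
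$$\frac1{D_2}\sum_j\ \sum_{x\text{ blocked for }\theta_j}|b_x|\le\frac{|\sigma|}4 .$$

For a fixed $\theta$, the projections of the unblocked points are more than $2\varepsilon$ apart. Therefore
$$h(s)=\sum_{x\text{ unblocked}}\operatorname{sgn}(b_x)\,(\varepsilon-|s-\theta\cdot x|)_+$$
is $1$-Lipschitz and bounded by $\varepsilon$. Testing with $h$ yields
$$\|\sigma_\theta\|\ge\varepsilon\Big(|\sigma|-2\sum_{x\text{ blocked}}|b_x|\Big).$$
The average over the directions is at least $\varepsilon|\sigma|/2$. ∎

The lower bound in Theorem 4 needs a smaller discretization error than Proposition 3 provides. We obtain it by sampling the oscillating component on a randomly rotated lattice. The small mean halfspace discrepancy of lattices goes back to [15], and it was applied to sliced distances in [10].

**Proof of Theorem 4.**

*Upper bound.* If $t\ge20$, apply Propositions 4 and 5 with $m=\min\{t/20,n^{1/d}\}$. They give
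$$K(P,\Theta)\le C\big(n/m+m^{d-1}\big)\le Cn/m_D.$$
If $t<20$, then $m_D\le C$, and it suffices to combine Proposition 5 with $\|\sigma\|\le|\sigma|$.

*Choice of a support.* Let $h=C_2n^{-1/d}$, and let $O$ be a uniformly random rotation. Let $P_O$ be the intersection of $hO\mathbb Z^d$ with the unit ball. For large $C_2$, this set is spread. Its dual lattice is $\Gamma=(2\pi/h)O\mathbb Z^d$.

We need one spherical estimate. If $\lambda$ is uniform on the sphere of radius $r$ and $|v|\le r/2$, then
$$\mathbb E\,E_\theta(\lambda+v)^{1/2}\le Cr^{1-d}.\tag{6}$$
Indeed, the density of $\lambda_\perp$ is $O(r^{1-d})$ on the ball of radius $3r/4$. Hence
$$\mathbb P\big(|\lambda_\perp+v_\perp|\le s\big)\le C(s/r)^{d-1}$$
for $s\le r/4$, and trivially for larger $s$. Summing over dyadic $s\ge1$ proves (6).

*Choice of a frequency.* Define
$$H_\theta(\omega)=E_\theta(\omega)^{1/2}\min\{|\omega|^{-1},\,n|\omega|^{-2}\}.$$
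If the vector of Proposition 2 has length at most $\pi/(2h)$, take it as $\xi$. Otherwise, choose $\xi$ of length $\pi/(2h)$ by averaging with (6). In both cases $\xi$ is independent of $O$, its length $m$ tends to infinity with $n$, and
$$m\le Cm_D\log^2n,\qquad\frac1D\sum_jH_{\theta_j}(\xi)\le\frac Cn.\tag{7}$$
Every nonzero $\lambda\in\Gamma$ has length at least $4m$.

*The signed measure.* Put
$$\sigma_0=h^d\sum_{x\in P_O}\chi(x)\cos(\xi\cdot x)\,\delta_x,\qquad\sigma=\sigma_0-\sigma_0(\mathbb R^d)\,\delta_0 .$$
Then $|\sigma_0|\le C$. Poisson summation and the decay of $\widehat\chi$ give, uniformly in $O$,
$$\sigma_0(\mathbb R^d)=o(1),\qquad\int\cos(\xi\cdot x)\,d\sigma_0=\frac12\int\chi+o(1).$$
Hence $\|\sigma\|\ge c/m$.

*Its projections.* Let $\varphi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\varphi(0)=0$. Mollify it to obtain a smooth $\varphi_1$ with
$$\|\varphi-\varphi_1\|_\infty\le1/n,\qquad\|\varphi_1'\|_\infty\le1,\qquad\|\varphi_1''\|_\infty\le Cn.$$

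We claim that
$$\Big|\int\chi(x)\varphi_1(\theta\cdot x)e^{i\omega\cdot x}\,dx\Big|\le CH_\theta(\omega).$$
If $|\theta\cdot\omega|\ge|\omega|/2$, this follows from (1) after one or two integrations by parts along $\theta$. Otherwise $|\omega_\perp|\ge|\omega|/2$, and (1) gives the bound directly.

Poisson summation now yields
$$\|\sigma_\theta\|\le\frac Cn+C\sum_{\lambda\in\Gamma}H_\theta(\lambda+\xi).$$
Use (7) for $\lambda=0$ and (6) for the other terms. We obtain
$$\mathbb E_O\,\frac1D\sum_j\|\sigma_{\theta_j}\|\le\frac Cn+Ch^d\sum_{k\in\mathbb Z^d\setminus\{0\}}|k|^{-d}\min\Big\{1,\frac{nh}{|k|}\Big\}\le\frac{C\log n}n .$$

*Conclusion.* The positive and negative parts of $\sigma$ have equal mass, so a common rescaling makes them probability measures on $P_O$. By Markov's inequality, with probability at least $3/4$ over $O$,
$$K(P_O,\Theta)\ge\frac{cn}{m\log n}\ge\frac{cn}{m_D\log^3n}.$$
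This holds for every $\Theta$. The statement for random $\Theta$ follows from Fubini's theorem. ∎
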